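# The Worst Clustering of a Labeled Data Set: Diophantine Approximation and Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Normalizing a clustering distance requires the partition that is farthest from the true one. This paper asks how large the clusters of that partition are. For the Gini and Pal distances of Luo et al., and for every smooth entropy, the answer depends on the arithmetic of the class sizes. We give a formula in terms of approximate integer relations among these sizes. For every data set, it determines both the mean cluster size and the second-order term of the maximum distance, up to factors depending only on the entropy and the number of classes. With $N$ objects and $n$ classes, the mean cluster size can have any order from $1$ to $N^{1/3}$. It is $N^{(n-1)/(3n-1)+o(1)}$ for almost all class proportions. For random class sizes, the second-order term has a limit law described by a random lattice. For the Gini distance, we also show that the known upper bound on the maximum has worst-case error $N^{-1/2}+O(N^{-1})$, and that a truncated Euclidean algorithm solves the two-class problem exactly.

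**Index Terms**—Clustering validation, Gini index, normalization, Diophantine approximation, random lattices.

## 1 Introduction

External validation scores a clustering $\pi$ by its distance from the partition $\sigma$ given by the class labels. Luo et al. [8] derived a family of such distances from generalized conditional entropies. To make scores comparable across data sets, they proposed to normalize by the maximum distance $d_\sigma^{max}$ from $\sigma$. Their candidate for the worst clustering has at most one object of each class in each cluster. They showed that it is optimal for equal class sizes and for the Goodman-Kruskal coefficient, but not in general. For the other cases they enclosed $d_\sigma^{max}$ in an interval and used its midpoint. The length of this interval need not tend to zero as the data set grows.

To our knowledge, this interval is still the best estimate for the Gini and Pal distances. Other work normalizes by general bounds or by expectations [10], [12], [14], [15], or designs a measure whose worst clusterings are known in advance [16]. Extreme values have been studied for pair-counting measures when both numbers of clusters [3] or both lists of cluster sizes [7] are prescribed. The closest optimization problem is that of Perez-Salazar et al. [11]. They divide a population into a prescribed number of groups so as to preserve its Simpson diversity, and give a geometric algorithm for two types.

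Here the granularity is free, and we ask: *how large are the clusters of the worst clustering?* A bad cluster should be small, so that it breaks up the classes. It should also reproduce the class proportions, so that it reveals nothing about the labels. Meeting both demands means approximating the proportions by fractions with a small common denominator.

We make this connection precise in five theorems. Theorem 1 shows that the upper end of the interval in [8] is asymptotically exact, uniformly over all data sets. Theorem 2, the main result, determines the order of the second-order term and of the cluster size for every vector of class sizes. Theorem 3 relates their growth to the Diophantine type of the class proportions. Theorem 4 gives the limit law, and Theorem 5 gives the exact two-class solution.

Theorem 2 is modeled on the transference theorems of the geometry of numbers, in which one dual vector certifies that an approximation is impossible [2], [5]. Its proof uses rounding in a reduced basis, as in [1]. The additional difficulty is to decompose a given vector exactly into nonnegative vectors of very different sizes. Theorem 4 follows the strategy that Marklof [9] used for Frobenius numbers.

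**Overview.** Section 2 fixes the notation. Section 3 rewrites the distance as a loss and proves the uniform estimate. Section 4 proves the main formula, and Section 5 treats growing data sets. Section 6 solves the two-class problem, Section 7 gives examples, and Section 8 concludes.

## 2 Basic Concepts

Let $\sigma=\{B_1,\dots,B_n\}$, $n\ge2$, be a partition of a set of $N$ objects. Put $b_j=|B_j|$, $b=(b_1,\dots,b_n)$, and $p=b/N$. The Euclidean norm is denoted by $\|\cdot\|$. For $x\in\mathbb R^n$, let $a(x)$ be the sum of its entries, and let
$$u(x)=x-a(x)p .$$

The *type* of a cluster $A_i$ of a partition $\pi$ is the vector $x_i$ with entries $x_{ij}=|A_i\cap B_j|$. We write $a_i=a(x_i)$ and $u_i=u(x_i)$. Any list of nonzero nonnegative integer vectors with sum $b$ is the list of types of some partition.

**Definition 1.** *An entropy $\mathcal H(\pi)=\sum_i f(a_i/N)$ is smooth if $f\in C^2[0,1]$, $f(0)=0$, and $\kappa(t)=-f''(t)/2$ is positive on $[0,1]$. The minimum and maximum of $\kappa$ are denoted by $\kappa_-$ and $\kappa_+$.*

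The Gini index has $f_{gin}(t)=t(1-t)$ and $\kappa=1$. The Pal entropy has $f(t)=te^{1-t}$ and $\kappa(t)=(1-t/2)e^{1-t}$. The Shannon entropy is not smooth. Throughout, $\mathcal H$ is smooth.

**Distance.** The measure $d^1$ of [8] is
$$d(\pi,\sigma)=\sum_{i,j}\frac{a_i}{N}f\Big(\frac{x_{ij}}{a_i}\Big)+\sum_{i,j}\frac{b_j}{N}f\Big(\frac{x_{ij}}{b_j}\Big).$$
A *worst clustering* is a partition attaining $d_\sigma^{max}=\max_\pi d(\pi,\sigma)$. Let $\pi_0$ be the partition whose $i$th cluster contains the $i$th object of every class that has one. The bounds of [8] are
$$d(\pi_0,\sigma)\le d_\sigma^{max}\le \overline d_\sigma=\mathcal H(\sigma)+\sum_jp_jb_jf(1/b_j). \tag{1}$$

**Definition 2.** *The loss of $\pi$ and the deficit of $\sigma$ are*
$$E(\pi)=\mathcal H(\sigma)+f'(0)-d(\pi,\sigma),\qquad \Gamma=\min_\pi E(\pi).$$
*The grain of $\pi$ is $G(\pi)=\sum_i a_i^2/N$, the mean size of the cluster containing a random object.*

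Thus $d_\sigma^{max}=\mathcal H(\sigma)+f'(0)-\Gamma$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $n$ and $f$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

## 3 From Distance to Loss

### 3.1 The Two Parts of the Loss

For a partition $\pi$, define
$$V=\frac1N\sum_i\frac{\|u_i\|^2}{a_i},\qquad T=\frac1N\sum_{i,j}\frac{x_{ij}^2}{b_j},\qquad S=\frac{G(\pi)}N .$$
The term $V$ penalizes wrong proportions, while $T$ and $S$ penalize large clusters.

**Lemma 1.** *Every partition $\pi$ satisfies*
$$\kappa_-(V+T)\le E(\pi)\le\kappa_+(V+T), \tag{2}$$
$$S\le T\le S+\frac nN\max_{i,j}|u_{ij}|, \tag{3}$$
$$\kappa_-\Big(V+T-\frac nN\Big)\le\overline d_\sigma-d(\pi,\sigma)\le\kappa_+\Big(V+T-\frac nN\Big). \tag{4}$$

**Proof.** Let $D(s,t)=f(t)+f'(t)(s-t)-f(s)$. Since $\sum_ix_i=b$, summing the linear terms gives
$$E(\pi)=\frac1N\sum_{i,j}\Big[a_iD\Big(\frac{x_{ij}}{a_i},p_j\Big)+b_jD\Big(\frac{x_{ij}}{b_j},0\Big)\Big]. \tag{5}$$
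By Taylor's theorem, $D(s,t)=\kappa(r)(s-t)^2$ for some $r$ between $s$ and $t$. This proves (2).

The Cauchy-Schwarz inequality gives $\sum_jx_{ij}^2/b_j\ge a_i^2/N$, which is the left side of (3). The right side follows from $x_{ij}^2=x_{ij}(a_ip_j+u_{ij})$.

Finally, $\overline d_\sigma-d(\pi,\sigma)$ is linear in $f$. It is nonnegative for every concave $f$ with $f(0)=0$, by Jensen's inequality and $f(x_{ij}/b_j)\le x_{ij}f(1/b_j)$. For $f_{gin}$ it equals $V+T-n/N$. Applying these facts to $f-\kappa_-f_{gin}$ and $\kappa_+f_{gin}-f$ gives (4). □

We will use the *cyclic partition* with $m\le N$ clusters: list the objects class by class and deal them to the clusters in turn. It satisfies $|x_{ij}-b_j/m|<1$ and $|a_i-N/m|<1$. Hence $|u_{ij}|<2$.

### 3.2 The Accuracy of the Upper Bound

**Theorem 1.** *For the Gini distance,*
$$\max_\sigma\big(\overline d_\sigma-d_\sigma^{max}\big)=N^{-1/2}+O(N^{-1}),$$
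*where $\sigma$ ranges over partitions of $N$ objects into any number $n\ge 2$ of classes. For every smooth entropy, this maximum has order $N^{-1/2}$.*

**Proof.** By (4), it suffices to treat the Gini distance. All constants in this proof are absolute.

For the upper bound, take the cyclic partition with $m=\lceil\sqrt N\rceil$. Put $t=b/m$ and $v_j=\{t_j\}(1-\{t_j\})$, where braces denote the fractional part. Then $\sum_i(x_{ij}-t_j)^2=mv_j$ and $\sum_jv_j\le\sum_jt_j\le\sqrt N$. From $u_i=(x_i-t)-(a_i-N/m)p$ we get $\|u_i\|^2\le\|x_i-t\|^2+3$. Therefore
$$NV\le\frac{m}{\lfloor N/m\rfloor}\Big(\sum_jv_j+3\Big)=\sum_jv_j+O(1),\qquad NT=\sum_j\Big(t_j+\frac{v_j}{t_j}\Big).$$
The quantity $v_j+v_j/t_j$ equals $1-t_j^2$ if $t_j<1$, and is at most $1/2$ otherwise. Thus $N(V+T)-n\le\sqrt N+O(1)$.

For the lower bound, let $b_1=\lceil N/2\rceil$ and let all other classes be singletons. Take any $\pi$, and put $s_i=x_{i1}/a_i$ and $g(s)=2s\sqrt{1-s}$. Using $NV=\sum_i\|x_i\|^2/a_i-N\|p\|^2$ and then the arithmetic-geometric mean inequality,
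$$\begin{aligned}N(V+T)-n&\ge\sum_i\Big[a_i(s_i-p_1)^2+1-s_i+\frac{a_i^2s_i^2}{b_1}\Big]-2\\&\ge\sum_ia_i\Big[(s_i-p_1)^2+\frac{g(s_i)}{\sqrt{b_1}}\Big]-2 .\end{aligned}$$
Since $p_1\in[1/2,2/3]$, we have $g(s)\ge g(p_1)-C|s-p_1|$ on $[0,1]$. So the last bracket is at least $g(p_1)/\sqrt{b_1}-C^2/(4b_1)$. The total is at least $2\sqrt{Np_1(1-p_1)}-O(1)=\sqrt N-O(1)$. □

For the Gini distance, the interval (1) has length $\max_jp_j-\|p\|^2$. Its midpoint therefore underestimates $d_\sigma^{max}$ by half of this amount, up to $O(N^{-1/2})$. For unequal proportions, this bias persists as $N\to\infty$.

## 4 Computation of the Deficit and the Grain

### 4.1 The Main Formula

For $\ell\in\mathbb Z^n$, let $h(\ell)$ be its largest entry minus its smallest entry. Define
$$M=M(b)=\max_{\ell\in\mathbb Z^n,\ \ell\cdot b\ge1}\ \min\left\{\frac1{\ell\cdot b},\ \frac{\ell\cdot b}{(Nh(\ell))^{4/3}}\right\}, \tag{6}$$
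where the second entry is $+\infty$ if $h(\ell)=0$.

The vector $\ell=(1,\dots,1)$ gives the value $1/N$. If $h(\ell)\ge1$, the minimum is at most the geometric mean $(Nh(\ell))^{-2/3}$ of its two entries. Hence only finitely many $\ell$ give a value above $1/N$, the maximum exists, and
$$N^{-1}\le M\le N^{-2/3}. \tag{7}$$
The number $M$ is large when the class sizes nearly, but not too nearly, satisfy a linear relation with small integer coefficients.

**Theorem 2.** *For every partition $\sigma$ with $n$ classes,*
$$\Gamma\asymp M(b).$$
*Moreover, every worst clustering $\pi$ satisfies $G(\pi)\asymp NM(b)$.*

No balance between the classes is assumed. The proof rests on the next two lemmas.

### 4.2 The Lower Bound

**Lemma 2.** *Every partition satisfies $\max\{S,\,V^{2/3}S^{1/3}\}\ge M/(4n)$.*

**Proof.** Let $\ell$ attain (6), and put $k=\ell\cdot b$ and $h=h(\ell)$. If $S>1/(8k)$, we are done. Assume that $S\le1/(8k)$.

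The integers $z_i=\ell\cdot x_i$ sum to $k$. We have $z_i=t_i+\ell\cdot u_i$, where $t_i=a_ik/N>0$. The indices with $1\le z_i<2t_i$ satisfy $z_i\le z_i^2\le 4t_i^2$. Together they contribute at most $4k^2S\le k/2$ to the sum. Hence the set $I=\{i:z_i\ge2t_i\}$ contributes at least $k/2$.

The entries of $u_i$ sum to zero, so for $i\in I$,
$$1\le z_i\le2\,\ell\cdot u_i\le h\|u_i\|_1\le h\sqrt n\,\|u_i\| .$$
In particular, $h\ge1$. By Hölder's inequality,
$$\frac k2\le\sum_{i\in I}z_i^{4/3}\le\Big(\sum_{i\in I}\frac{z_i^2}{a_i}\Big)^{2/3}\Big(\sum_{i\in I}a_i^2\Big)^{1/3}\le n^{2/3}(Nh)^{4/3}V^{2/3}S^{1/3}.$$
Since $k/(Nh)^{4/3}\ge M$, the lemma follows. □

### 4.3 The Upper Bound

**Lemma 3.** *Some partition satisfies $V+T\lesssim M$.*

**Proof.** Put $Q=NM$ and $\eta=NM^{3/2}$. By (7), $\eta\le1\le Q$. Also,
$$M=(\eta/N)^{2/3},\qquad Q=\eta^{2/3}N^{1/3},\qquad \frac{\eta^2}Q=\frac{Q^2}N=NM^2. \tag{8}$$

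The cyclic partition with $\lceil N^{2/3}\rceil$ clusters has $V+T\lesssim N^{-2/3}=\eta^{-2/3}M$. We may therefore assume that $\eta<\eta_0$, where $\eta_0=\eta_0(n)$ is small. The implied constants below do not depend on $\eta_0$.

*Step 1: A reduced basis.* Give $\mathbb R^n$ the Euclidean norm
$$|x|_*=\big(a(x)^2/Q^2+\|u(x)\|^2/\eta^2\big)^{1/2}.$$
Every lattice of rank $n$ in a Euclidean space has a basis whose product of lengths is at most $K=2^{n(n-1)/4}$ times the covolume [6]. Let $v_1,\dots,v_n$ be such a basis of $\mathbb Z^n$, let $R_k=|v_k|_*$, and let $\ell_1,\dots,\ell_n\in\mathbb Z^n$ be the dual basis. Cramer's rule and Hadamard's inequality give
$$|\ell_k\cdot x|\le K|x|_*/R_k\qquad(x\in\mathbb R^n).$$

Choose signs so that $c_k=\ell_k\cdot b\ge0$. Then $b=\sum_kc_kv_k$. We have $|b|_*=1/M$, while the unit vectors $e_j$ and their differences have norm at most $2/\eta$. Since $\ell_k$ is a nonzero integer vector, it follows that
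$$c_k\le\frac K{MR_k},\qquad h(\ell_k)\le\frac{2K}{\eta R_k},\qquad R_k\le\frac{2K}\eta. \tag{9}$$

Fix $R=R(n)\ge K$ with $n(2K)^{4/3}R^{-1/3}\le1/(100n)$. Call $k$ *long* if $R_k>R$, and *short* otherwise. If $k$ is long and $c_k\ge1$, then $1/c_k>M$ by (9). So for $\ell=\ell_k$, the second entry in (6) must be at most $M$. By (8) and (9), every long $k$ thus satisfies
$$c_k\le M(Nh(\ell_k))^{4/3}\le\frac{(2K)^{4/3}}{MR_k^{4/3}},\qquad\text{and hence}\qquad M\sum_{k\text{ long}}c_kR_k\le\frac1{100n}. \tag{10}$$

*Step 2: An integer decomposition of $b$.* Let $\Lambda$ be the lattice generated by the short basis vectors. Put $z=Mb$, so that $a(z)=Q$ and $u(z)=0$. By (10), the vector $z'=M\sum_{k\text{ short}}c_kv_k$ satisfies $|z'-z|_*\le1/4$. Rounding the coordinates of $4nRz'$ in the short basis gives $s\in\Lambda$ with $|s-4nRz|_*\le2nR$. Consequently,
$$2nRQ\le a(s)\le6nRQ,\qquad |s|_*\le3a(s)/Q .$$

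For each long $k$, choose an integer $t_k$ such that $y_k=v_k+t_ks$ satisfies
$$QR_k^{2/3}\le a(y_k)\le QR_k^{2/3}+6nRQ .$$
Since $|a(v_k)|\le QR_k$, we have $|t_k|a(s)\le8nQR_k$. Hence $|y_k|_*\le25nR_k$. The remainder
$$r=b-\sum_{k\text{ long}}c_ky_k$$
belongs to $\Lambda$, and (10) gives $|Mr-z|_*\le1/4$.

Let $m=\lfloor1/(4nRM)\rfloor$, which is positive because $M\le\eta_0^{2/3}$. Then $\tau=1/(mM)$ lies in $[4nR,8nR]$. Divide each coordinate of $r$ in the short basis into $m$ integers that differ by at most one. This writes $r=w_1+\dots+w_m$ with $w_i\in\Lambda$ and
$$|w_i-\tau z|_*\le|w_i-r/m|_*+\tau|Mr-z|_*\le nR+\tau/4\le\tau/2 .$$

Form a table whose rows are $w_1,\dots,w_m$, together with $c_k$ copies of $y_k$ for each long $k$. Assign the scale $\rho=1$ to $w_i$ and the scale $\rho=R_k$ to $y_k$. The rows $x_i$ sum to $b$. By (9) and (10), they satisfy
$$a_i\asymp Q\rho_i^{2/3},\qquad\|u_i\|\lesssim\eta\rho_i\lesssim1,\qquad\sum_i\rho_i^{4/3}\lesssim\frac1M. \tag{11}$$

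*Step 3: Removal of negative entries.* From (8) and (11),
$$a_i\lesssim N^{1/3},\qquad \eta\rho_i\lesssim N^{-1/3}a_i. \tag{12}$$

Consider a column $j$. If $b_j\ge1/M$, then $p_j\ge1/Q=\eta^{-2/3}N^{-1/3}$. For small $\eta_0$, (11) and (12) give $x_{ij}=a_ip_j+u_{ij}>0$ in every row.

If $b_j<1/M$, then (6) with $\ell=e_j$ gives $b_j\le MN^{4/3}$, that is, $p_j\le\eta^{2/3}N^{-1/3}$. For small $\eta_0$, we get $a_ip_j\le1/2$ in every row. As $x_{ij}$ is an integer, this implies $|x_{ij}|\le2|u_{ij}|$. The positive entries of the column sum to at least $b_j$. We may therefore replace each $x_{ij}$ by an integer between $0$ and $\max\{x_{ij},0\}$ so that the column still sums to $b_j$.

Make these replacements in all such columns at once. Row $i$ changes by a vector of length $\lesssim\eta\rho_i$. By (12) and $N^{-1/3}\le\eta^{2/3}$, this changes $a_i$ by at most $a_i/2$ when $\eta_0$ is small. So (11) still holds, and the rows are now the types of a partition.

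*Step 4: The loss.* By (8) and (11),
$$V+S\lesssim\frac1N\sum_i\Big(\frac{\eta^2}Q+\frac{Q^2}N\Big)\rho_i^{4/3}=2M^2\sum_i\rho_i^{4/3}\lesssim M .$$
Since $\|u_i\|\lesssim1$, (3) and (7) give $T\lesssim M$. □

**Proof of Theorem 2.** Lemmas 1 and 2 give $E(\pi)\ge\kappa_-(V+S)\ge\kappa_-M/(4n)$ for every $\pi$. Lemmas 1 and 3 give $\Gamma\lesssim M$. A worst clustering therefore has $V\lesssim M$ and $S\lesssim M$. With this bound on $V$, Lemma 2 forces $S\gtrsim M$. Hence $G(\pi)=NS\asymp NM$. □

## 5 Growing Data Sets

We now fix $n$ and let $N$ grow. In this section, $G$ is the grain of any worst clustering, and $\theta$ is a probability vector with positive entries. In Sections 5.1 and 5.2, constants may also depend on $\theta$.

### 5.1 When the Proportions Are Nearly Rational

**Corollary 1.** *Let $\theta$ be rational, and suppose that $\delta=\|p-\theta\|_1\le N^{-1/3}$. Then $G\asymp1+\delta N^{2/3}$.*

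**Proof.** We show that $M\asymp N^{-1}+\delta N^{-1/3}$. Let $q$ be a common denominator of $\theta$, and let $\ell$ attain (6).

If $\ell\cdot\theta=0$, then $1\le\ell\cdot b\le Nh(\ell)\delta$, so $M\le\delta N^{-1/3}$. Otherwise $|\ell\cdot\theta|\ge1/q$, so either $\ell\cdot b\ge N/(2q)$ or $h(\ell)\delta\ge1/(2q)$. The first case gives $M\le2q/N$. The second gives
$$M\lesssim(\delta/N)^{2/3}\le(\delta N^{-1/3})^{2/3}(N^{-1})^{1/3}\le\delta N^{-1/3}+N^{-1}.$$

Conversely, $M\ge 1/N$. If $\delta>0$, choose $j$ with $p_j-\theta_j\ge\delta/(2n)$, and take $\ell=qe_j-q\theta_j(1,\dots,1)$. Then $h(\ell)=q$ and $\ell\cdot b\asymp N\delta$. Since $\delta\le N^{-1/3}$, both entries in (6) are $\gtrsim\delta N^{-1/3}$. □

Thus every order between $1$ and $N^{1/3}$ occurs. Exactly equal classes have bounded grain, whereas independent uniform labels give a grain of order $N^{1/6}$ in probability.

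### 5.2 When the Proportions Are Irrational

**Theorem 3.** *Let $\theta_1,\dots,\theta_n$ be linearly independent over $\mathbb Q$. For every large $N$, let a data set be given with $\|p-\theta\|_1=O(N^{-\gamma})$, where $\gamma>2/5$.*

1. *For each $w\ge1$, the estimate $\Gamma=O(N^{-(2w+2)/(3w+2)})$ holds if and only if*
$$\inf\{h(\ell)^w|\ell\cdot\theta|:\ \ell\in\mathbb Z^n,\ h(\ell)\ge1\}>0. \tag{13}$$
2. *For almost every $\theta$, and for every such $\theta$ with algebraic entries,*
$$\Gamma=N^{-2n/(3n-1)+o(1)},\qquad G=N^{(n-1)/(3n-1)+o(1)} .$$

The assumption on $p$ holds almost surely when the labels are drawn independently from $\theta$. Sampling noise is therefore too small to hide the arithmetic of $\theta$.

**Proof.** By Theorem 2, we may replace $\Gamma$ by $M$. Put $\beta=(2w+2)/(3w+2)\le4/5$.

Suppose that the infimum in (13) is $c>0$. We may assume that $M>N^{-4/5}$. A vector $\ell$ attaining (6) then has $1\le h(\ell)\le1/(NM^{3/2})$ and $0<\ell\cdot p\le1/(NM)$. For large $N$,
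$$c\,(NM^{3/2})^w\le|\ell\cdot\theta|\le\frac{1+M^{-1/2}\|p-\theta\|_1}{NM}\le\frac2{NM}.$$
This gives $M=O(N^{-\beta})$.

If (13) fails, take a sequence of vectors $\ell$ with $h=h(\ell)\ge 1$, $\lambda=\ell\cdot\theta>0$, and $\lambda h^w\to0$. Choose $N=\lceil h^2/\lambda^3\rceil$. Then
$$|\ell\cdot(p-\theta)|=o(hN^{-2/5})=o\big(\lambda(h\lambda)^{1/5}\big)=o(\lambda).$$
So $\ell\cdot b\sim h^2/\lambda^2$, and both entries in (6) are asymptotic to $\lambda^2/h^2$. Hence
$$MN^\beta\ge(1+o(1))(\lambda h^w)^{-2/(3w+2)}\to\infty .$$
This proves part 1.

For part 2, we use the following known facts. For every $\varepsilon>0$, there is $c>0$ such that
$$|\ell\cdot\theta|\ge c\,h(\ell)^{-(n-1)-\varepsilon},\qquad\|x-a(x)\theta\|\ge c\,a(x)^{-1/(n-1)-\varepsilon}$$
for all $\ell,x\in\mathbb Z^n$ with $h(\ell)\ge1$ and $a(x)\ge1$. They hold for almost every $\theta$ by the Borel-Cantelli lemma. For algebraic $\theta$, they are Schmidt's theorems [13] applied to $1,\theta_1,\dots,\theta_{n-1}$.

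The first inequality and part 1 give the upper bound on $\Gamma$. For the lower bound, take any partition. If at least half of the objects lie in clusters larger than $N^{(n-1)/(3n-1)}$, then $S\ge\frac12N^{-2n/(3n-1)}$. Otherwise, at least half lie in clusters of at most this size. Since $n/(3n-1)\le2/5<\gamma$, the second inequality shows, for small $\varepsilon$ and large $N$, that these clusters have
$$\|x_i/a_i-p\|\ge\tfrac c2N^{-n/(3n-1)-\varepsilon}.$$
As $V=\sum_i(a_i/N)\|x_i/a_i-p\|^2$, we get $V\ge\frac{c^2}8N^{-2n/(3n-1)-2\varepsilon}$. Lemma 1 now gives the lower bound on $\Gamma$, and Theorem 2 gives the claim about $G$. □

### 5.3 When the Class Sizes Are Random

Let $L\subset\mathbb R\times\mathbb R^{n-1}$ be a lattice of covolume one. Let $L^+$ be the set of its vectors $v=(\alpha,\xi)$ with $\alpha>0$. A *mixture* for $L$ is a family of weights $\lambda_v\ge0$, vanishing outside $L^+$, such that $\sum_v\lambda_vv$ converges absolutely to $e_0=(1,0)$. Define
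$$\phi(\alpha,\xi)=\frac{\|\xi\|^2}\alpha+\alpha^2,\qquad\Psi(L)=\inf_{\text{mixtures}}\ \sum_v\lambda_v\phi(v).$$

**Theorem 4.** *Let $b$ be uniform among the vectors of $n$ positive integers with sum $N$. As $N\to\infty$,*
$$N^{2n/(3n-1)}\,\Gamma\ \longrightarrow\ \chi(P)\,\Psi(L)$$
*in distribution. Here $P$ is uniform on the probability simplex, $L$ is an independent Haar-random lattice of covolume one, and*
$$\chi(\theta)=\Big(\kappa(0)^{2n}\sum_j\prod_{k\ne j}\kappa(\theta_k)\Big)^{1/(3n-1)}.$$
*The variable $\Psi(L)$ is finite and positive, and it gives positive probability to every open subinterval of $(0,\infty)$.*

The entropy enters only through $\chi$. For the Gini distance, $\chi=n^{1/(3n-1)}$. We first record the properties of mixtures that we need.

**Lemma 4.** *Let $g_N\to I$ in $SL_n(\mathbb R)$.*

1. *The infimum $\Psi(L)$ is approached by mixtures whose support is finite and contains a basis of $L$.*
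2. *Let $\lambda^N$ be mixtures for $g_NL$ with bounded cost. Along a subsequence, $\lambda^N_{g_Nv}\to\lambda_v$ for every $v\in L$, where $\lambda$ is a mixture for $L$.*
3. *The function $\Psi$ is continuous, and its range is $(0,\infty)$.*

**Proof.** Every point with positive first coordinate is a finite nonnegative combination of $L^+$. Indeed, a large multiple of it lies in a lattice parallelepiped with all vertices in $L^+$. Also, $L^+$ contains a basis $v_1,\dots,v_n$ of $L$: take a basis with one vector in $L^+$ and add multiples of that vector to the others.

Representing $e_0-\varepsilon\sum_kv_k$ for small $\varepsilon>0$, we obtain a finite mixture with positive weights on this basis. In particular, $\Psi(L)<\infty$. Add a small share of it to a nearly optimal mixture by taking a convex combination. Then delete a far tail, and absorb the sum of the tail into the basis weights. This proves part 1.

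For part 2, note that $\phi(\alpha,\xi)\ge\max\{\alpha^2,\|\xi\|^{4/3}\}$. So each weight $\lambda^N_{g_Nv}$ is bounded, and a diagonal subsequence converges. Since $\phi(v)/\|v\|\to\infty$ as $\|v\|\to\infty$, the tails of $\sum_v\lambda^N_v\|v\|$ are uniformly small. Thus $\sum_v\lambda_vv=e_0$ absolutely. If $v=(\alpha,\xi)$ has $\alpha<0$, its weight is eventually zero. If $\alpha=0$ and $v\ne0$, then $\phi(g_Nv)\to\infty$ along those $N$ for which the weight is positive. In both cases, $\lambda_v=0$.

For part 3, a mixture as in part 1 can be moved to $g_NL$ by a small change of the basis weights. This gives upper semicontinuity. Part 2 and Fatou's lemma give lower semicontinuity. We have $\Psi(L)>0$ because $\phi(v)/\|v\|$ is bounded away from zero on $L^+$. Finally, $\Psi(s\mathbb Z\times s^{-1/(n-1)}\mathbb Z^{n-1})=s$, since $\phi(v)\ge s\alpha$ on this lattice, with equality at $(s,0)$. □

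**Proof of Theorem 4.** In this proof, set
$$\eta=N^{-1/(3n-1)},\qquad Q=\eta^{-(n-1)},\qquad\mu=Q/N=N^{-2n/(3n-1)} .$$
Then $\eta^2/Q=Q^2/N=N\mu^2$. Let $L_N(p)$ be the image of $\mathbb Z^n$ under
$$x\mapsto\big(a(x)/Q,\ u(x)_1/\eta,\dots,u(x)_{n-1}/\eta\big). \tag{14}$$
This lattice has covolume one, and $b$ is mapped to $e_0/\mu$.

For $\xi\in\mathbb R^{n-1}$, put $\xi_n=-\sum_{j<n}\xi_j$ and $q_\theta(\xi)=\sum_{j=1}^n\kappa(\theta_j)\xi_j^2$. Define $\Psi_\theta$ in the same way as $\Psi$, with the cost
$$\phi_\theta(\alpha,\xi)=q_\theta(\xi)/\alpha+\kappa(0)\alpha^2 .$$

*Step 1: Scaling.* The matrix of $q_\theta$ has determinant $\sum_j\prod_{k\ne j}\kappa(\theta_k)$. Let $s=\kappa(0)/\chi(\theta)$ and $t=(s^3/\kappa(0))^{1/2}$. The map $J_\theta(\alpha,\xi)=(s\alpha,\,t\,q_\theta^{1/2}\xi)$ has determinant one, and $\phi\circ J_\theta=s^2\phi_\theta/\kappa(0)$. Dividing all weights by $s$ turns mixtures for $L$ into mixtures for $J_\theta L$. Hence
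$$\Psi_\theta(L)=\chi(\theta)\Psi(J_\theta L). \tag{15}$$
In particular, part 1 of Lemma 4 also holds for $\Psi_\theta$.

*Step 2: A deterministic limit.* Suppose that $p\to\theta$, where $\theta$ has positive entries, and that $L_N(p)=g_NL$ with $g_N\to I$. We claim that $\Gamma/\mu\to\Psi_\theta(L)$.

Fix $v=(\alpha,\xi)\in L^+$, and let $x$ be the integer vector mapped to $g_Nv$ by (14). Then $a(x)\sim\alpha Q$ and $x/a(x)\to\theta$, so $x$ has positive entries for large $N$. By Taylor's theorem, a cluster of this type contributes
$$\mu^2\big(\phi_\theta(v)+o(1)\big) \tag{16}$$
to (5).

Take a finite mixture $\lambda$ for $L$ whose support contains a basis. The vector
$$e_0/\mu-\sum_v\lfloor\lambda_v/\mu\rfloor\,g_Nv$$
lies in $g_NL$ and has length $o(1/\mu)$. Expanding it in the image of the basis gives $e_0/\mu=\sum_vm_v\,g_Nv$, with integers $m_v\sim\lambda_v/\mu$ on the support of $\lambda$. For large $N$, this describes a partition. By (16), its loss is $\mu(\sum_v\lambda_v\phi_\theta(v)+o(1))$. Therefore $\limsup\Gamma/\mu\le\Psi_\theta(L)$.

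Conversely, give weight $\mu$ to the image of each cluster of a worst clustering. This is a mixture for $g_NL$. Its $\phi$-cost is at most $(V+S)/\mu$, which is bounded by what we just proved. Apply part 2 of Lemma 4 along a subsequence realizing $\liminf\Gamma/\mu$. All terms in (5) are nonnegative, so (16) and Fatou's lemma give
$$\liminf\Gamma/\mu\ge\sum_v\lambda_v\phi_\theta(v)\ge\Psi_\theta(L).$$

*Step 3: Equidistribution.* We use the equidistribution of expanding horospheres: if $P$ has an absolutely continuous law on the simplex, then $(P,L_N(P))$ converges in distribution to $(P,L)$, with $L$ Haar-random and independent of $P$. This is [9, Theorem 4], stated there for the dual lattices. Duality preserves Haar measure.

Realize a uniform $P$ as the spacings of $n-1$ independent uniform points in $[0,1]$. Round the points up to multiples of $1/N$. With probability tending to one, all the new spacings are positive, and on this event they have the law of $p$. We can thus couple $p$ and $P$ so that $\|p-P\|\lesssim1/N$ with probability tending to one.

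The lattices $L_N(p)$ and $L_N(P)$ then differ by a shear of size $O(Q/(N\eta))=o(1)$. Hence $(p,L_N(p))\to(P,L)$ in distribution. By Skorokhod's representation theorem and Step 2, $\Gamma/\mu\to\Psi_P(L)$ in distribution.

The lattice $J_PL$ is Haar-random and independent of $P$, so (15) gives the stated law. The last assertion follows from part 3 of Lemma 4, because Haar measure has full support. □

## 6 Exact Computation for Two Classes

In this section, $n=2$ and $d$ is the Gini distance. Put
$$\langle y,z\rangle=\frac{y_1z_1}{b_1}+\frac{y_2z_2}{b_2},\qquad F(y)=\frac{\|y\|^2}{a(y)}+\langle y,y\rangle .$$
Then $d(\pi,\sigma)=2-\frac1N\sum_iF(x_i)$. Call a pair of types $(y,z)$ *active* if
$$a(y)\,a(z)\,a(y+z)\,\langle y,z\rangle<1. \tag{17}$$

**Algorithm.** Start with singletons, that is, $b_1$ clusters of type $(1,0)$ and $b_2$ clusters of type $(0,1)$. While two types $y,z$ are present and form an active pair, merge clusters of type $y$ one-to-one with clusters of type $z$ until at least one of these types is exhausted.

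At most two types are present after each round. Their multiplicities follow the subtractive Euclidean algorithm, and the first round produces $\pi_0$.

**Theorem 5.** *The algorithm returns a worst clustering. Its types and their multiplicities can be computed with $O(\log N)$ arithmetic operations.*

**Proof.** Consider the Stern-Brocot tree [4, Section 4.5]. Its root is $((1,0),(0,1))$, and the children of $(y,z)$ are $(y,y+z)$ and $(y+z,z)$. Its nodes are exactly the pairs of nonnegative integer vectors with determinant one. Each primitive positive vector is the sum of exactly one node. If the vector lies inside the cone of $(y,z)$, that node is $(y,z)$ or one of its descendants.

For each node, direct computation gives
$$F(y)+F(z)-F(y+z)=\frac2{a(y)a(z)a(y+z)}-2\langle y,z\rangle. \tag{18}$$
So a node is active exactly when (18) is positive. The left side of (17) increases from parent to child, and $\langle y,z\rangle\ge1/N$ below the root. The active nodes therefore form a finite subtree containing the root.

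The inactive children of active nodes divide the quadrant into cones. Let $w^0,\dots,w^r$ be their generators, in order. Let $\widehat F$ be the function that is linear on each cone and agrees with $F$ at each $w^k$. We prove two facts about it.

First, $F\ge\widehat F$ at every nonzero integer point of the quadrant. All descendants of an inactive node are inactive, so (18) and induction prove this at primitive points. The other points follow from $F(sy)\ge sF(y)$ for $s\ge1$.

Second, $\widehat F$ is convex. Consecutive generators have determinant one, so $w^{k-1}+w^{k+1}=tw^k$ for a positive integer $t$. Convexity across the ray through $w^k$ is the inequality
$$F(w^{k-1})+F(w^{k+1})\ge tF(w^k).$$
If $t\ge2$, the convexity of $F$ bounds the left side below by $2F(tw^k/2)\ge tF(w^k)$. If $t=1$, then $(w^{k-1},w^{k+1})$ is the node with sum $w^k$. Every interior generator is the sum of an active node, so (18) gives the inequality.

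Being convex and positively homogeneous, $\widehat F$ is subadditive. Hence every partition satisfies
$$\sum_iF(x_i)\ge\sum_i\widehat F(x_i)\ge\widehat F(b).$$
The algorithm descends the tree. It stops either at the two generators of one cone or at a single generator. In both cases it attains $\widehat F(b)$.

Finally, the rounds form runs in which one type stays fixed. There are $O(\log N)$ runs. Their lengths are bounded by the nonzero partial quotients of $b_1/b_2$, whose product is at most $N$. Since (17) is monotone, the end of each run can be found by binary search. The total is $O(\log N)$ operations. □

## 7 Numerical Examples

Table 1 lists the output of the algorithm for five data sets with $N=10^6$. Noninteger values are rounded.

**TABLE 1. Worst Clusterings for the Gini Distance**

| Class sizes | Multiplicities and types | $G$ | $NM$ | $N\Gamma$ |
|---|---|---|---|---|
| (500000, 500000) | 500000 × (1, 1) | 2 | 2 | 2 |
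| (502000, 498000) | 4000 × (32, 31), 374000 × (1, 1) | 17.4 | 15.9 | 41.1 |
| (600000, 400000) | 200000 × (3, 2) | 5 | 5 | 5 |
| (618034, 381966) | 34442 × (13, 8), 21286 × (8, 5) | 18.8 | 17.9 | 24.2 |
| (990000, 10000) | 10000 × (99, 1) | 100 | 100 | 100 |

The grain is not monotone in the class imbalance, but it stays close to $NM$ in these examples. In the fourth row, the class ratio is close to the golden ratio, and the types consist of Fibonacci numbers. In the third row, the upper bound in (1) has error $3\cdot10^{-6}$, while the midpoint has error about $0.04$.

## 8 Conclusions

For smooth entropies, the worst clustering is governed by approximate integer relations among the class sizes. The single quantity $M(b)$ gives the order of both its grain and its deficit. For typical proportions the grain grows like $N^{(n-1)/(3n-1)+o(1)}$, and for random class sizes the rescaled deficit has a random-lattice limit. In practice, large data sets should be normalized by the upper bound in (1) rather than by the midpoint.

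Two questions remain open. The constant in Lemma 3 grows rapidly with $n$, and we do not know whether it can be made polynomial. We also do not know whether, for each fixed $n\ge3$, the exact maximum of the Gini distance can be computed in time polynomial in $\log N$.
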